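\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Device-independent QKD with a finite size loss\\ independent of the block size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a fully device-independent QKD protocol that turns $n$ EPR pairs into $n-8\lambda-19$ key bits at security level $2^{-\lambda}$, for all $n\geq 9\lambda+27$. Each of the two untrusted devices is queried once, Eve learns both inputs, and the only test is a comparison of two-universal hashes. A loss linear in $\lambda$ is unavoidable even with trusted devices, and spot-checking with a fixed key basis loses at least order $\sqrt n$ bits. With a preliminary exchange of syndromes, the protocol tolerates bit flip and phase flip error rates $\delta$ with $2h(\delta)<1$ at key rate $1-2h(\delta)-O(\lambda/n)$, as Ostrev's two-universal hashing protocol does for trusted devices. Security holds for arbitrary finite dimensional quantum devices that learn only their own input, leak nothing to Eve and are not reused. Honest devices need $n$-qubit Clifford circuits, and the decoding of the syndromes is not efficient.
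\end{abstract}

\section{Introduction}

\subsection{Motivation}

A QKD protocol that processes $n$ pairs of qubits outputs fewer key bits than its asymptotic rate suggests. Call the shortfall, measured in bits, the finite size loss. When errors are estimated by random sampling, this loss typically grows as a power of $n$.

Ostrev \cite{ostrev} showed that the growth can be avoided. His protocol replaces the sample by two-universal hashes of the bit flip and phase flip errors. It tolerates $r$ errors of each kind and outputs $n-2\lceil nh(r/n)+2\log_2(1/\epsilon)+5\rceil$ bits at security level $\epsilon$, where $h$ is the binary entropy. The proof requires that Alice and Bob execute certain $n$-qubit circuits exactly, and the case of imperfect devices is left open in \cite{ostrev}. This matters, because a large circuit is much harder to characterize than a single qubit measurement.

The strongest answer to the problem of imperfect devices is to assume nothing about their inner workings. This is device-independent QKD \cite{mayersyao,acin,vv,millershi}. Here, however, sampling seems harder to avoid. The users learn about their devices only from a Bell test, and the usual way to run a Bell test is to repeat a small game and count the wins. The resulting entropy bounds have a correction of order $\sqrt n$, or more if the fraction of tested rounds tends to zero \cite{eat,tan}.

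Is a growing finite size loss the price of distrusting the devices? Or can hashing replace sampling in a Bell test as well?

\subsection{Contributions}

This paper shows that hashing can replace sampling with both devices untrusted. Write the security level as $\epsilon=2^{-\lambda}$ for a positive integer $\lambda$.
\begin{enumerate}
\item For $n\geq 9\lambda+27$, there is a device-independent protocol that queries each device once, always accepts when honest devices share $n$ EPR pairs, and outputs
\begin{equation}
n-8\lambda-19
\end{equation}
key bits (Theorem \ref{thm:main}). It runs in polynomial time.
\item With a preliminary exchange of syndromes, so that each device is used in two stages, the protocol tolerates $r$ bit flips and $r$ phase flips and outputs
\begin{equation}
n-2\lceil nh(r/n)\rceil-10\lambda-21
\end{equation}
key bits, provided this number is at least $\lambda+8$ (Theorem \ref{thm:noise}). Without that exchange, error rates $\delta\leq1.4\%$ are tolerated at asymptotic rate $1-7h(\delta)$. Both noisy versions decode by exhaustive search, as in \cite{ostrev}.
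\item For $\lambda\geq3$, no protocol for $n$ EPR pairs outputs more than $\max(1,n-\lambda+4)$ bits, even with trusted devices (Theorem \ref{thm:converse}). Thus, for $n\geq9\lambda+27$ and large $\lambda$, the optimal loss is $\Theta(\lambda)$ whether or not the devices are trusted.
\end{enumerate}
The security statements assume that each device learns only its own input. In particular, the devices do not hear the public channel while they measure. Section \ref{sec:seed} removes this last condition when a long secret seed is available. Section \ref{sec:model} lists all assumptions.

For illustration, take the parameters of the Micius experiment \cite{yin} that were used in \cite{ostrev}: block size $3100$, $r=140$ errors of each kind (just over $4.51\%$), and security level $2^{-20}<10^{-6}$. The protocol of \cite{ostrev} outputs $1364$ bits with trusted devices. Theorem \ref{thm:noise} gives $1233$ bits with untrusted devices. Reference \cite{lim} obtained six bits from that experiment, which used trusted and far simpler single qubit measurements.

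The protocol works as follows. Alice asks her device to measure a random maximal set of commuting Pauli operators. Bob asks his device to measure a nearby set, which shares all but at most $t=O(\lambda)$ of the $n$ generators. Neither device is told which operators are shared. One hash then checks that the outcomes agree on all shared operators. Almost all of the output bits serve both as Bell test and as raw key, so no sample is set aside.

The difficulty is that devices which pass the test with probability as low as $2^{-\lambda}$ must still be shown to produce all but $O(\lambda)$ bits of the maximum entropy. Such devices need not be close to the honest ones. The proof therefore bounds directly the probability that the test passes and Eve has a short list containing Alice's outcome. Its main new step is a fourth moment inequality for matrix-valued functions on the Pauli group (Lemma \ref{lem:fourth} and Proposition \ref{prop:correlation}). This inequality reduces the game with two untrusted devices to a monogamy game with a trusted referee, at a cost that depends neither on $n$ nor on the dimension of the devices.

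\subsection{Related work}

Hashing was used to distill entanglement in \cite{bdsw} and to verify it in \cite{lochau}. Reference \cite{ostrev} turned these ideas into a composably secure protocol with constant loss. The syndrome exchange in Theorem \ref{thm:noise} is taken from there, and so is the replacement of a hash test by an ideal membership test in Proposition \ref{prop:security}.

Most device-independent security proofs assume that the devices answer many small questions in sequence \cite{vv,millershi,eat}. Protocols that query each device once were given in \cite{jms,vidick,marwah}. As explained in \cite{marwah}, their proven rates are very small, and they keep part of the inputs from Eve. The protocol of \cite{marwah}, like the present one, derives the inputs from public randomness that the devices do not see. When one device is trusted, monogamy games give security proofs \cite{tfkw}, and Beigi and Tomamichel \cite{bt} recently reached the asymptotic rate $1-2h(\delta)$ in that model. They describe Eve's list by effects with a bounded sum, as is done below. No earlier fully device-independent protocol, sequential or parallel, appears to have been shown to extract $n-o(\sqrt n)$ bits from $n$ EPR pairs.

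The Bell test rests on the contextuality of Pauli measurements \cite{mermin}. It is related to the Pauli braiding test \cite{nv}, which certifies many EPR pairs when the success probability is close to optimal, and it is a symplectic analogue of the Grassmann agreement test \cite{kms}. The use of expansion to handle unlikely events resembles the fortification of games \cite{moshkovitz,bvy}. Fourth moments detect group representations in \cite{gh}, and those of stabilizer states are studied in \cite{zkgg}. Lemma \ref{lem:overlap} is the conditional overlap lemma of Ananth, Ragavan and Sahai \cite{ars}, and the splitting of the space in Proposition \ref{prop:monogamy} is similar in spirit to \cite{bbc}. The filter in Lemma \ref{lem:smoothing} is a matrix geometric mean, which was used for smoothing in \cite{rld}.

\subsection{Structure of the paper}

Section \ref{sec:prelim} states the security model and collects lemmas about stabilizer measurements and matrix norms. Section \ref{sec:protocol} describes the protocol and proves security and robustness. Section \ref{sec:comparison} compares the output size with that of other protocols. Section \ref{sec:conclusion} lists open problems.

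\section{Preliminaries}\label{sec:prelim}

Subsection \ref{sec:model} defines security. Subsection \ref{sec:lagrangian} introduces the inputs of the Bell test and its winning condition. Subsection \ref{sec:fourth} proves the fourth moment inequality, and subsection \ref{sec:matrix} contains the remaining tools. Throughout, $\|X\|$ is the operator norm, $\|X\|_p$ is the Schatten $p$-norm, and $\ind{\cdot}$ is the indicator of a condition.

\subsection{Security of device-independent key distribution}\label{sec:model}

Alice and Bob have trusted classical computers, trusted random bits, and an authenticated public channel. Eve supplies their two measurement devices. The assumptions on the devices are these:
\begin{enumerate}
\item Before the inputs are chosen, the devices and Eve hold an arbitrary state $\rho_{ABE}$ on registers of arbitrary finite dimension. The later random choices of Alice and Bob are independent of it.
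\item Each device receives its own input and nothing else until the outputs are recorded. So, on input $S$, Alice's device applies an arbitrary POVM $\{A_{S,a}\}_a$ to $A$, and Bob's device applies an arbitrary POVM $\{B_{S,b}\}_b$ to $B$. Outputs are read at a fixed time, and a missing or malformed output counts as the zero string.
\item Once they have their inputs, the devices send nothing to Eve. They are not used again, which excludes the memory attacks of \cite{bck}.
\end{enumerate}
Call the state together with the POVMs an attack. Eve sees the whole transcript $C$. The protocol ends in a state $\tilde\rho_{K_AK_BCE}$, where $K_A,K_B$ either both hold $\ell$-bit strings or both hold the abort symbol. Let $\mathcal R$ be the channel that does nothing in case of abort, and otherwise overwrites $K_A,K_B$ with two copies of a fresh uniform string.

\begin{definition}\label{def:security}
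A protocol is device-independently $\epsilon$ secure if $\frac12\|\tilde\rho-\mathcal R(\tilde\rho)\|_1\leq\epsilon$ for every attack.
\end{definition}

If the POVMs are fixed to be the honest ones and only the state varies, this is the usual $\epsilon$ security with trusted devices \cite{renner,ostrev}. Robustness means that the protocol accepts with high probability when the devices are honest and the state has limited noise.

\begin{lemma}\label{lem:ideal}
If $\xi$ is Hermitian and $\mathcal R(\xi)=\xi$, then $\frac12\|\tilde\rho-\mathcal R(\tilde\rho)\|_1\leq\|\tilde\rho-\xi\|_1$.
\end{lemma}

\begin{proof}
Write $\tilde\rho-\mathcal R(\tilde\rho)=(\tilde\rho-\xi)-\mathcal R(\tilde\rho-\xi)$ and use that $\mathcal R$ does not increase the trace norm.
\end{proof}

\subsection{Lagrangian subspaces and stabilizer measurements}\label{sec:lagrangian}

Let $d=2^n$ and $V=\F_2^n\times\F_2^n$, with the symplectic form $[(\alpha,\beta),(\alpha',\beta')]=\alpha\cdot\beta'+\alpha'\cdot\beta$. For $v=(\alpha,\beta)$, let $\sigma_v$ be the tensor product of matrices $I,X,Y,Z$ that is proportional to $X^\alpha Z^\beta$. These operators are Hermitian and unitary, and
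\begin{equation}
\sigma_u\sigma_v=(-1)^{[u,v]}\sigma_v\sigma_u,\qquad \Tr(\sigma_u\sigma_v)=d\,\ind{u=v},\qquad \sigma_v^T=\overline{\sigma_v}=\pm\sigma_v .
\end{equation}
Define phases $\theta(v,w)$ by $\sigma_v\sigma_{v+w}=\theta(v,w)\sigma_w$. Then
\begin{equation}\label{eq:theta}
\theta(v,w)\in\{\pm1\}\ \text{ if }[v,w]=0,\qquad \theta(v,w)\in\{\pm i\}\ \text{ if }[v,w]=1 .
\end{equation}
The state of $n$ EPR pairs is $\ket\psi=d^{-1/2}\sum_z\ket{zz}$, and the Bell states are $\ket{\psi_e}=(I\otimes\sigma_e)\ket\psi$. For $e=(\alpha,\beta)$, the string $\alpha$ marks the bit flips and $\beta$ marks the phase flips.

A Lagrangian is an $n$-dimensional subspace $S\subset V$ on which the form vanishes. It is always presented by its basis $s_1,\dots,s_n$ in reduced row echelon form, so the presentation reveals only $S$. The stabilizer measurement of $S$ consists of the rank one projections
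\begin{equation}
P_{S,a}=\prod_{j=1}^n\frac{I+(-1)^{a_j}\sigma_{s_j}}{2},\qquad a\in\F_2^n .
\end{equation}
For $v\in S$, let $\chi_{S,a}(v)\in\{\pm1\}$ be the eigenvalue of $\sigma_v$ on the range of $P_{S,a}$. If $v=\sum_jc_js_j$, then $\chi_{S,a}(v)=(-1)^{a\cdot c}\chi_{S,0}(v)$. For $v,w\in S$, the definitions give
\begin{align}
P_{S,a}&=\frac1d\sum_{u\in S}\chi_{S,a}(u)\sigma_u,\label{eq:expansion}\\
\sum_a\chi_{S,a}(v)\chi_{S,a}(w)&=d\,\ind{v=w},\label{eq:orthogonality}\\
\chi_{S,a}(v)\chi_{S,a}(v+w)&=\theta(v,w)\chi_{S,a}(w).\label{eq:product}
\end{align}
Also, $\sigma_eP_{S,a}\sigma_e=P_{S,a+e_S}$, where $e_S=([e,s_1],\dots,[e,s_n])$.

Write $\E_S$ for the average over all Lagrangians and $\E_{S\ni v}$ for the average over those that contain $v$. The symplectic group is transitive on nonzero vectors, so
\begin{equation}\label{eq:point}
\Pr(v\in S)=\frac{d-1}{d^2-1}=\frac1{d+1}\qquad(v\neq0).
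\end{equation}
The map $S\mapsto S/\langle v\rangle$ is a bijection from the Lagrangians containing $v$ to the Lagrangians of $v^\perp/\langle v\rangle$, which is a symplectic space of dimension $2(n-1)$.

\begin{lemma}\label{lem:second}
Let $n\geq1$, and let $F$ be a function from $V$ to a Hilbert space with $F(0)=0$. Then
\begin{equation}
\E_S\Big\|\sum_{v\in S}F(v)\Big\|^2\leq\frac{\|\sum_{v\in V}F(v)\|^2+2d\sum_{v\in V}\|F(v)\|^2}{(d+1)(d+2)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $u,v$ be nonzero. If they are distinct and $[u,v]=0$, then \eqref{eq:point} in $u^\perp/\langle u\rangle$ gives $\Pr(v\in S\mid u\in S)=2/(d+2)$. Hence, in all cases,
\begin{equation}
\Pr(u,v\in S)=\frac{1+(-1)^{[u,v]}+d\,\ind{u=v}}{(d+1)(d+2)} .
\end{equation}
Multiply by $\langle F(u),F(v)\rangle$ and sum. The matrix $((-1)^{[u,v]})_{u,v\in V}$ is a Hadamard matrix of order $d^2$, so its norm is $d$. Therefore the second and third terms of the numerator each contribute at most $d\sum_v\|F(v)\|^2$.
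\end{proof}

Call two Lagrangians adjacent if their intersection has dimension $n-1$. Each hyperplane of $S$ lies in exactly two other Lagrangians, so this graph is regular of degree $2(d-1)$. It is the symplectic dual polar graph over $\F_2$. It is connected, and its distinct eigenvalues are
\begin{equation}\label{eq:spectrum}
2(2^{n-j}-1)-(2^j-1),\qquad j=0,\dots,n;
\end{equation}
see \cite[Theorem 9.4.3]{bcn}. For $j\geq1$ these lie in $[-(d-1),d-3]$. So, for every $n\geq1$, the transition matrix of the simple random walk has norm at most $1/2$ on functions of mean zero.

Let $x=(S_0,\dots,S_t)$ be a $t$-step simple random walk with uniform starting point, and let
\begin{equation}
W=S_0\cap\dots\cap S_t .
\end{equation}
Each step lowers the dimension of the intersection by at most one, so $|W|\geq2^{n-t}$.

\begin{lemma}\label{lem:walk}
Let $n\geq2$ and $v\neq0$. Then $\Pr(v\in W)$ is independent of $v$ and is at most $2^{-t}/(d+1)$. If $f,g$ map the Lagrangians containing $v$ into the unit ball of a Hilbert space, then
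\begin{equation}
\Big|\E_x\big[\langle f(S_0),g(S_t)\rangle\,\big|\,v\in W\big]-\big\langle\E_{S\ni v}f(S),\E_{S\ni v}g(S)\big\rangle\Big|\leq2^{-t}.
\end{equation}
\end{lemma}

\begin{proof}
The Lagrangians containing $v$ induce a copy of the dual polar graph for $n-1$, which has degree $d-2$. Hence $\Pr(v\in W)=\frac1{d+1}\big(\frac{d-2}{2(d-1)}\big)^t$. Conditioned on $v\in W$, the sequence $x$ is uniform among $t$-step walks in this subgraph, so it is a simple random walk there with uniform starting point. Subtract the means from $f$ and $g$, which does not increase their mean square norms, and apply the spectral bound above to the subgraph.
\end{proof}

Say that outcomes $a,b\in\F_2^n$ agree, written $a\sim_xb$, if
\begin{equation}
\chi_{S_0,a}(v)=\chi_{S_t,b}(v)\quad\text{for all }v\in W .
\end{equation}

\begin{lemma}\label{lem:agree}
For every walk $x$:
\begin{enumerate}
\item $\ind{a\sim_xb}\leq2^{t-n}\sum_{v\in W}\chi_{S_0,a}(v)\chi_{S_t,b}(v)$ for all $a,b$.
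\item For each $b$, the set $\{a:a\sim_xb\}$ is an affine subspace with at most $2^t$ elements.
\item $(P_{S_0,a}\otimes P_{S_t,b}^T)\ket{\psi_e}=0$ unless $a\sim_xb+e_{S_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:theta} and \eqref{eq:product}, the function $v\mapsto\chi_{S_0,a}(v)\chi_{S_t,b}(v)$ is a character of $W$. Its sum is therefore $|W|\ind{a\sim_xb}$, which gives part 1. The character is trivial exactly when $a$ satisfies $\dim W$ independent affine equations, which gives part 2. The squared norm of the vector in part 3 is $d^{-1}\Tr(P_{S_0,a}P_{S_t,b+e_{S_t}})$. If the outcomes disagree at some $v\in W$, these two projections lie in different eigenspaces of $\sigma_v$, and the trace is zero.
\end{proof}

\subsection{A fourth moment inequality}\label{sec:fourth}

The next lemma is the place where the Pauli operators of qubits play a special role. By \eqref{eq:theta}, restricting a sum to commuting pairs is the same as taking the real part of $\theta$. A sum over commuting pairs therefore splits into two sums, one governed by the Pauli operators and one by their complex conjugates.

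\begin{lemma}\label{lem:fourth}
Let $n\geq2$, and let $Y_v$, $v\in V$, be Hermitian matrices of the same size with $Y_0=0$. Put
\begin{equation}
Y_{S,a}=\sum_{v\in S}\chi_{S,a}(v)Y_v,\quad\ \Gamma=\sum_v\sigma_v\otimes Y_v,\quad\ \Gamma'=\sum_v\sigma_v^T\otimes Y_v,\quad\ \nu=\sum_v\|Y_v\|_4^4 .
\end{equation}
Then
\begin{equation}
\E_S\sum_a\|Y_{S,a}\|_4^4\leq\frac{2\big(\|\Gamma\|_4^4+\|\Gamma'\|_4^4\big)}{(d+1)^3}+\frac{5d^2\nu}{d+1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:product},
\begin{equation}
Y_{S,a}^2=\sum_{w\in S}\chi_{S,a}(w)Z_{S,w},\qquad Z_{S,w}=\sum_{v\in S}\theta(v,w)Y_vY_{v+w}.
\end{equation}
Since $\|Y_{S,a}\|_4^4=\|Y_{S,a}^2\|_2^2$, equations \eqref{eq:orthogonality} and \eqref{eq:point} give
\begin{equation}\label{eq:parseval}
\E_S\sum_a\|Y_{S,a}\|_4^4=d\,\E_S\|Z_{S,0}\|_2^2+\frac d{d+1}\sum_{w\neq0}\E_{S\ni w}\|Z_{S,w}\|_2^2 .
\end{equation}
Cauchy--Schwarz gives $\|Z_{S,0}\|_2^2\leq d\sum_{v\in S}\|Y_v\|_4^4$, so the first term is at most $d^2\nu/(d+1)$.

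Fix $w\neq0$. Define a function on $w^\perp/\langle w\rangle$ by summing over the two elements of a coset $u$:
\begin{equation}
F_w(u)=\sum_{v\in u}\theta(v,w)Y_vY_{v+w},\qquad D_w=\sum_uF_w(u).
\end{equation}
Then $F_w(0)=0$ because $Y_0=0$, and $Z_{S,w}$ is the sum of $F_w$ over $S/\langle w\rangle$. Lemma \ref{lem:second}, with $d/2$ in place of $d$, gives
\begin{equation}\label{eq:link}
\E_{S\ni w}\|Z_{S,w}\|_2^2\leq\frac4{(d+2)(d+4)}\Big(\|D_w\|_2^2+d\sum_u\|F_w(u)\|_2^2\Big).
\end{equation}
By H\"older's inequality, $2\|Y_vY_{v+w}\|_2^2\leq\|Y_v\|_4^4+\|Y_{v+w}\|_4^4$. Each nonzero $v$ is orthogonal to $d^2/2$ vectors $w$. Hence
\begin{equation}\label{eq:variance}
\sum_{w\neq0}\sum_u\|F_w(u)\|_2^2\leq2\sum_{w\neq0}\sum_{v\in w^\perp}\|Y_vY_{v+w}\|_2^2\leq2\sum_{w\neq0}\sum_{v\in w^\perp}\|Y_v\|_4^4\leq d^2\nu .
\end{equation}

It remains to bound the terms $D_w$. Expand
\begin{equation}
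\Gamma^2=\sum_w\sigma_w\otimes\sum_{v\in V}\theta(v,w)Y_vY_{v+w},\qquad
\Gamma'^2=\sum_w\sigma_w^T\otimes\sum_{v\in V}\overline{\theta(v,w)}Y_vY_{v+w}.
\end{equation}
By \eqref{eq:theta}, $D_w$ is the average of the coefficient of $\sigma_w$ in $\Gamma^2$ and the coefficient of $\sigma_w^T$ in $\Gamma'^2$. Convexity and the orthogonality of the Pauli operators give
\begin{equation}\label{eq:mean}
\sum_{w\neq0}\|D_w\|_2^2\leq\frac{\|\Gamma^2\|_2^2+\|\Gamma'^2\|_2^2}{2d}.
\end{equation}
By \eqref{eq:link}, \eqref{eq:variance} and \eqref{eq:mean}, the second term of \eqref{eq:parseval} is at most
\begin{equation}
\frac{2(\|\Gamma\|_4^4+\|\Gamma'\|_4^4)+4d^4\nu}{(d+1)(d+2)(d+4)}\leq\frac{2(\|\Gamma\|_4^4+\|\Gamma'\|_4^4)}{(d+1)^3}+\frac{4d^2\nu}{d+1}.
\end{equation}
Adding the first term proves the lemma.
\end{proof}

\subsection{Matrix inequalities, smoothing and hashing}\label{sec:matrix}

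The first lemma is from \cite{ars}. Its proof is short and is included for completeness.

\begin{lemma}\label{lem:overlap}
Let $X$ be Hermitian on registers $RA$ and $Y$ be Hermitian on registers $RE$. As operators on $RAE$, they satisfy $\|XY\|^2\leq\|\Tr_RX^2\|\,\|\Tr_RY^2\|$.
\end{lemma}

\begin{proof}
Write $X=\sum_{ij}\ket i\bra j\otimes X_{ij}$ and $Y=\sum_{jk}\ket j\bra k\otimes Y_{jk}$. Take unit vectors $\xi=\sum_i\ket i\otimes\xi_i$ and $\eta=\sum_k\ket k\otimes\eta_k$. The blocks $X_{ij}$ and $Y_{jk}$ commute, so
\begin{equation}
|\langle\xi,XY\eta\rangle|^2=\Big|\sum_{ijk}\langle Y_{jk}^\dagger\xi_i,X_{ij}\eta_k\rangle\Big|^2\leq\sum_{ijk}\|Y_{jk}^\dagger\xi_i\|^2\sum_{ijk}\|X_{ij}\eta_k\|^2 .
\end{equation}
Finally, $\sum_{jk}Y_{jk}Y_{jk}^\dagger=\Tr_RY^2$ and $\sum_{ij}X_{ij}^\dagger X_{ij}=\Tr_RX^2$.
\end{proof}

The devices need not share a maximally entangled state. The next lemma handles the weights that a general state introduces.

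\begin{lemma}\label{lem:weights}
Let $\rho\geq0$, let $X$ be Hermitian, and let $0\leq M\leq I$. Then
\begin{equation}
\|\rho^{1/8}X\rho^{1/8}\|_4^4\leq\|X\|^2\Tr(X\rho^{1/2}X\rho^{1/2}),\qquad
\|\rho^{3/8}M\rho^{3/8}\|_{4/3}^{4/3}\leq\Tr(\rho M).
\end{equation}
\end{lemma}

\begin{proof}
Let $T=\rho^{1/4}X\rho^{1/4}X$. The first left side equals $\Tr T^2$, and $\Tr T^2\leq\|T\|_2^2\leq\|X\|^2\|\rho^{1/4}X\rho^{1/4}\|_2^2$. For the second claim, use the Araki--Lieb--Thirring inequality \cite{araki}: $\Tr(BAB)^p\leq\Tr(B^pA^pB^p)$ for $A,B\geq0$ and $p\geq1$. Take $p=4/3$ and note that $M^{4/3}\leq M$.
\end{proof}

For a classical adversary, smoothing removes the outcomes that are too likely, and these form a short list. The next lemma is a quantum version. The filters $G_a$ make every outcome unlikely, and the effects $(I-G_a)^2$ play the role of a list of size $c$.

\begin{lemma}\label{lem:smoothing}
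Let $\rho_a\geq0$ for $a\in\F_2^n$, let $\rho=\sum_a\rho_a$, and let $c>0$. There are operators $0\leq G_a\leq I$ such that
\begin{equation}
G_a\rho_aG_a\leq\frac\rho{8c}\quad\text{for all }a,\qquad\sum_a(I-G_a)^2\leq cI .
\end{equation}
\end{lemma}

\begin{proof}
Let $G_a$ be the identity on the kernel of $\rho$, and work on the support. Put $\zeta=\rho/(8c)$ and
\begin{equation}
T_a=\zeta^{-1/2}\big(\zeta^2+\zeta^{1/2}\rho_a\zeta^{1/2}\big)^{1/2}\zeta^{-1/2},\qquad G_a=T_a^{-1}.
\end{equation}
Then $T_a\zeta T_a=\zeta+\rho_a$, so $G_a\rho_aG_a\leq G_a(\zeta+\rho_a)G_a=\zeta$. The square root is operator monotone, so $T_a\geq I$ and $0\leq G_a\leq I$. It is also operator concave, so
\begin{equation}
\frac1d\sum_aT_a\leq\sqrt{1+8c/d}\;I\leq(1+4c/d)I .
\end{equation}
For $0<g\leq1$, the inequality $g(1-g)\leq1/4$ implies $(1-g)^2\leq(g^{-1}-1)/4$. Therefore $\sum_a(I-G_a)^2\leq\frac14\sum_a(T_a-I)\leq cI$.
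\end{proof}

The last tool is the leftover hash lemma \cite[Section 5.5]{renner}, stated for the two-universal family of all linear maps.

\begin{lemma}\label{lem:lhl}
Let $\tau_a\geq0$ be indexed by binary strings of a fixed length, with $\sum_a\Tr\tau_a\leq1$. Suppose that $\tau_a\leq2^{-\eta}\rho$ for all $a$, for some density matrix $\rho$. If $H$ is a uniformly random binary matrix with $m$ rows, then
\begin{equation}
\E_H\sum_{y\in\F_2^m}\Big\|\sum_{a:Ha=y}\tau_a-2^{-m}\sum_a\tau_a\Big\|_1\leq2^{(m-\eta)/2}.
\end{equation}
\end{lemma}

\section{The device-independent hashing protocol and its security}\label{sec:protocol}

The protocol $\pi(n,t,k,\ell,\N)$ has five parameters: the block size $n$, the length $t$ of the walk, the length $k$ of the test hash, the output size $\ell$, and a nonempty set $\N\subset V$ of tolerated errors. The central case is $\N=\{0\}$.

\begin{enumerate}
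\item The devices receive their quantum systems and are then isolated.
\item Alice and Bob publicly choose a random walk $x=(S_0,\dots,S_t)$ on the dual polar graph.
\item Alice gives $S_0$ to her device and records its output $a\in\F_2^n$. Bob gives $S_t$ to his device and records its output $b\in\F_2^n$. Honest devices measure $\{P_{S_0,a}\}_a$ and $\{P_{S_t,b}^T\}_b$.
\item Alice and Bob publicly choose independent uniform matrices $H_1\in\F_2^{k\times n}$ and $H_2\in\F_2^{\ell\times n}$. Alice announces $H_1a$.
\item Bob considers the candidates
\begin{equation}
\Lambda(x,b)=\{a':a'\sim_xb+e_{S_t}\text{ for some }e\in\N\}.
\end{equation}
He takes the lexicographically first $\tilde a\in\Lambda(x,b)$ with $H_1\tilde a=H_1a$, and announces whether there is one. If there is none, both parties abort.
\item Alice outputs $H_2a$ and Bob outputs $H_2\tilde a$.
\end{enumerate}

The walk is easy to sample. A uniform $S_0$ is built one basis vector at a time, and a step from $S$ goes to $(S\cap u^\perp)+\langle u\rangle$ for a uniform $u\notin S$. An honest measurement takes $O(n^2)$ Clifford gates followed by single qubit measurements \cite{ag}. When $\N=\{0\}$, step 5 amounts to solving a linear system, so the whole protocol runs in polynomial time.

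\begin{theorem}\label{thm:main}
Let $\lambda\geq1$, $q\geq0$ and $n\geq9(q+\lambda+3)$ be integers, and let $1\leq|\N|\leq4^q$. Put
\begin{equation}
t=2q+2\lambda+5,\qquad k=4q+3\lambda+9,\qquad\ell=n-7q-8\lambda-19 .
\end{equation}
Then, in the model of Section \ref{sec:model}, the protocol $\pi(n,t,k,\ell,\N)$ is device-independently $2^{-\lambda}$ secure.

Moreover, with honest devices it accepts with probability one on every state supported on the span of $\{\ket{\psi_e}:e\in\N\}$.
\end{theorem}

Errors cost less if the devices correct them before the Bell test. The following syndrome exchange, with parameters $j$ and $r$, is the distillation step that underlies \cite{ostrev}.

\begin{enumerate}
\item Alice and Bob publicly choose a uniform invertible $L\in\F_2^{n\times n}$ and give it to both devices. Each device returns two strings of $j$ bits, and these are announced. An honest device applies $\ket z\mapsto\ket{Lz}$, measures the first $j$ qubits in the $Z$ basis and the next $j$ in the $X$ basis, and keeps the last $n-2j$.
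\item Let $y_1$ be the sum of the two first strings and $y_2$ the sum of the two second strings. Bob finds the first $\tilde\alpha$ of weight at most $r$ such that entries $1,\dots,j$ of $L\tilde\alpha$ equal $y_1$. He finds the first $\tilde\beta$ of weight at most $r$ such that entries $j+1,\dots,2j$ of $L^{-T}\tilde\beta$ equal $y_2$. If a search fails, he uses the zero string.
\item Bob gives his device the last $n-2j$ entries of $L\tilde\alpha$ and of $L^{-T}\tilde\beta$. An honest device applies the corresponding bit flips and phase flips.
\end{enumerate}

\begin{theorem}\label{thm:noise}
Let $\lambda\geq1$ and $0\leq r\leq n/2$ be integers. Put $j=\lceil nh(r/n)\rceil+\lambda+1$, and suppose that $n-2j\geq9(\lambda+3)$. Run the syndrome exchange, and then run the protocol of Theorem \ref{thm:main} with block size $n-2j$, $q=0$ and $\N=\{0\}$. If the second stage satisfies the assumptions of Section \ref{sec:model}, then the combined protocol is device-independently $2^{-\lambda}$ secure. Its output size is
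\begin{equation}
n-2\lceil nh(r/n)\rceil-10\lambda-21 .
\end{equation}
Moreover, with honest devices it accepts with probability at least $1-2^{-\lambda}$ on every state supported on the span of the Bell states with at most $r$ bit flips and at most $r$ phase flips.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose that Eve, knowing Alice's input, tries to name a list that contains Alice's outcome and covers a fraction $2^{-s}$ of all outcomes. The aim is to show that she rarely succeeds when the outcomes agree. Regard Alice's device and Eve as one player, who answers only when Eve succeeds. Proposition \ref{prop:monogamy} shows that this player can rarely predict a trusted stabilizer measurement. Propositions \ref{prop:correlation} and \ref{prop:game} deduce that this player can rarely agree with an untrusted device either. Proposition \ref{prop:security} turns this into security.

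Call $\mathbf M=(M_{S,a})$ a family of effects if $0\leq M_{S,a}\leq I$ for all Lagrangians $S$ and all $a\in\F_2^n$. Call it a family of submeasurements if also $\sum_aM_{S,a}\leq I$ for all $S$. For $v\neq0$ and $S\ni v$, define
\begin{equation}
M_S(v)=\sum_a\chi_{S,a}(v)M_{S,a},\qquad\widehat M_v=\E_{S\ni v}M_S(v).
\end{equation}
For submeasurements, these are Hermitian operators of norm at most one. Introduce an auxiliary register $R$ of $n$ qubits, and put
\begin{equation}
J(\mathbf M)=\frac1{d(d+1)}\sum_{v\neq0}\sigma_v\otimes\widehat M_v,\qquad
J'(\mathbf M)=\frac1{d(d+1)}\sum_{v\neq0}\sigma_v^T\otimes\widehat M_v .
\end{equation}
By \eqref{eq:expansion} and \eqref{eq:point}, the operator for correctly predicting a stabilizer measurement of $R$ is
\begin{equation}\label{eq:omega}
\Omega(\mathbf M):=\E_S\sum_aP_{S,a}\otimes M_{S,a}=\frac1dI\otimes\E_S\sum_aM_{S,a}+J(\mathbf M).
\end{equation}

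\begin{proposition}\label{prop:monogamy}
Let $1\leq s\leq n/3$. Let $\mathbf A$ be a family of POVMs on $A$, and let $\mathbf E$ be a family of effects on $E$ with
\begin{equation}\label{eq:list}
\sum_aE_{S,a}\leq2^{n-s}I\quad\text{for all }S .
\end{equation}
Then the submeasurements $M_{S,a}=A_{S,a}\otimes E_{S,a}$ satisfy $\|J(\mathbf M)\|,\|J'(\mathbf M)\|\leq\frac72\,2^{-s}$.
\end{proposition}

\begin{proof}
Put $\gamma=2^{-s}$, so that $1/d\leq\gamma^3\leq\gamma/4$. For any family of effects $\mathbf F$, operator convexity of the square, \eqref{eq:point} and \eqref{eq:orthogonality} give
\begin{equation}
\sum_{v\neq0}\widehat F_v^2\leq(d+1)\,\E_S\sum_{v\in S\setminus\{0\}}F_S(v)^2\leq d(d+1)\,\E_S\sum_aF_{S,a}^2 .
\end{equation}
Therefore
\begin{equation}
\Tr_RJ(\mathbf F)^2=\frac1{d(d+1)^2}\sum_{v\neq0}\widehat F_v^2\leq\frac1d\,\E_S\sum_aF_{S,a}.
\end{equation}
The right side is at most $I/d$ for $\mathbf A$ and at most $\gamma I$ for $\mathbf E$. Lemma \ref{lem:overlap} gives
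\begin{equation}
\|J(\mathbf A)J(\mathbf E)\|\leq\sqrt{\gamma/d}\leq\gamma^2 .
\end{equation}
Let $\Pi$ be the spectral projection of $J(\mathbf A)$ for eigenvalues greater than $\gamma$. On the range of $\Pi$, the inverse of $J(\mathbf A)$ has norm at most $1/\gamma$, so $\|\Pi J(\mathbf E)\|\leq\gamma$.

Write $\Omega=\Omega(\mathbf M)$. Replacing either factor of $M_{S,a}$ by the identity and using \eqref{eq:omega} gives
\begin{equation}
0\leq\Omega\leq I/d+J(\mathbf A),\qquad\Omega\leq\gamma I+J(\mathbf E).
\end{equation}
The first bound gives $\|(I-\Pi)\Omega(I-\Pi)\|\leq1/d+\gamma$, and the second gives $\|\Pi\Omega\Pi\|\leq2\gamma$. Since $\|T^\dagger T\|=\|TT^\dagger\|$ for every $T$,
\begin{equation}
\|\Omega\|\leq\|\Omega^{1/2}\Pi\Omega^{1/2}\|+\|\Omega^{1/2}(I-\Pi)\Omega^{1/2}\|\leq3\gamma+1/d\leq\tfrac72\gamma .
\end{equation}
Finally, \eqref{eq:omega} gives $-I/d\leq J(\mathbf M)\leq\Omega$. This proves the claim for $J$. The same argument with $\sigma_v^T,P_{S,a}^T$ in place of $\sigma_v,P_{S,a}$ proves it for $J'$.
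\end{proof}

Next, replace the trusted register $R$ by an arbitrary device.

\begin{proposition}\label{prop:correlation}
Let $n\geq2$. Let $\rho$ be a density matrix, and let $\mathbf M,\mathbf N$ be families of submeasurements on the same space. Define
\begin{equation}
Q(\mathbf M,\mathbf N)=\frac1{d(d+1)}\sum_{v\neq0}\Tr\big(\widehat M_v\rho^{1/2}\widehat N_v\rho^{1/2}\big).
\end{equation}
If $\|J(\mathbf M)\|,\|J'(\mathbf M)\|\leq\omega$, then $|Q(\mathbf M,\mathbf N)|\leq(4\omega^2+5/d)^{1/3}$.
\end{proposition}

\begin{proof}
Use the notation of Lemma \ref{lem:fourth} with $Y_v=\rho^{1/8}\widehat M_v\rho^{1/8}$ for $v\neq0$, and put
\begin{equation}
\mu=d^{-4}\,\E_S\sum_a\|Y_{S,a}\|_4^4,\qquad g=Q(\mathbf M,\mathbf M).
\end{equation}
Substituting the definition of $\widehat N_v$ and using \eqref{eq:point} gives
\begin{equation}
Q(\mathbf M,\mathbf N)=\frac1d\,\E_S\sum_a\Tr\big(Y_{S,a}\,\rho^{3/8}N_{S,a}\rho^{3/8}\big).
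\end{equation}
Apply H\"older's inequality to the trace and to the sum, and then the second part of Lemma \ref{lem:weights}:
\begin{equation}\label{eq:holder}
|Q(\mathbf M,\mathbf N)|\leq\mu^{1/4}\Big(\E_S\sum_a\Tr(\rho N_{S,a})\Big)^{3/4}\leq\mu^{1/4}.
\end{equation}
This holds for every family of submeasurements $\mathbf N$. In particular, $g\leq\mu^{1/4}$.

Now bound $\mu$ in terms of $g$. Since $\|\widehat M_v\|\leq1$, the first part of Lemma \ref{lem:weights} gives $\nu\leq d(d+1)g$. With $\tau=I_R\otimes\rho$ and $J=J(\mathbf M)$,
\begin{equation}
\Gamma=d(d+1)\,\tau^{1/8}J\tau^{1/8},\qquad\Tr(J\tau^{1/2}J\tau^{1/2})=\frac g{d+1}.
\end{equation}
So the same lemma gives $\|\Gamma\|_4^4\leq d^4(d+1)^3\omega^2g$. The same bound holds for $\Gamma'$, using $J'(\mathbf M)$. Lemma \ref{lem:fourth} now yields
\begin{equation}
\mu\leq(4\omega^2+5/d)\,g\leq(4\omega^2+5/d)\,\mu^{1/4}.
\end{equation}
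Thus $\mu^{1/4}\leq(4\omega^2+5/d)^{1/3}$, and \eqref{eq:holder} finishes the proof.
\end{proof}

Next, use the expansion of the dual polar graph to bound the probability that the outcomes agree and Eve succeeds.

\begin{proposition}\label{prop:game}
Let $1\leq s\leq n/3$. Let $\ket\phi_{ABE}$ be a pure state, let $\mathbf A,\mathbf B$ be families of POVMs on $A,B$, and let $\mathbf E$ be a family of effects on $E$ that satisfies \eqref{eq:list}. Then
\begin{equation}\label{eq:game}
\E_x\sum_{a,b:\,a\sim_xb}\bra\phi A_{S_0,a}\otimes B_{S_t,b}\otimes E_{S_0,a}\ket\phi\leq p(n,t,s):=2^{t-n}+2^{-t}+4\cdot2^{-2s/3}.
\end{equation}
\end{proposition}

\begin{proof}
Put $M_{S,a}=A_{S,a}\otimes E_{S,a}$. All the expectations $\bra\phi M_{S_0,a}\otimes B_{S_t,b}\ket\phi$ are nonnegative, so part 1 of Lemma \ref{lem:agree} applies term by term. The vector $v=0$ contributes at most $2^{t-n}$. Hence the left side of \eqref{eq:game} is at most
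\begin{equation}
2^{t-n}+\kappa\sum_{v\neq0}\E_x\big[\bra\phi M_{S_0}(v)\otimes B_{S_t}(v)\ket\phi\,\big|\,v\in W\big],
\end{equation}
where $\kappa=2^{t-n}\Pr(v\in W)\leq\frac1{d(d+1)}$ by Lemma \ref{lem:walk}. Apply that lemma to $f(S)=M_S(v)\ket\phi$ and $g(S)=B_S(v)\ket\phi$. Since $\kappa(d^2-1)\leq1$, the last expression is at most
\begin{equation}\label{eq:mixed}
2^{t-n}+2^{-t}+\Big|\frac1{d(d+1)}\sum_{v\neq0}\bra\phi\widehat M_v\otimes\widehat B_v\ket\phi\Big| .
\end{equation}

Take a Schmidt decomposition $\ket\phi=\sum_i\sqrt{r_i}\ket i_{AE}\ket i_B$, and let $\rho$ be the reduced state on $AE$. Define operators on $AE$ by
\begin{equation}
N_{S,b}=\sum_{i,i'}\bra iB_{S,b}\ket{i'}\;\ket{i'}\bra i_{AE}.
\end{equation}
These are transposes of compressions of POVM elements, so $\mathbf N$ is a family of submeasurements. For every operator $X$ on $AE$, they satisfy $\bra\phi X\otimes B_{S,b}\ket\phi=\Tr(X\rho^{1/2}N_{S,b}\rho^{1/2})$. The last term of \eqref{eq:mixed} is therefore $|Q(\mathbf M,\mathbf N)|$. By Propositions \ref{prop:monogamy} and \ref{prop:correlation}, it is at most
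\begin{equation}
(49\cdot2^{-2s}+5\cdot2^{-3s})^{1/3}\leq4\cdot2^{-2s/3}.\qedhere
\end{equation}
\end{proof}

The effects in Proposition \ref{prop:game} depend only on Alice's input, whereas Eve learns the whole walk. This is enough, because the filters of Lemma \ref{lem:smoothing} can be built from Alice's measurement alone.

\begin{proposition}\label{prop:security}
For every $s$ with $1\leq s\leq n/3$, the protocol $\pi(n,t,k,\ell,\N)$ is device-independently $\epsilon$ secure with
\begin{equation}\label{eq:security}
\epsilon=2^{t-k+1}|\N|+2\sqrt{|\N|\,p(n,t,s)}+2^{(k+\ell-n+s-3)/2}.
\end{equation}
\end{proposition}

\begin{proof}
Fix an attack. Giving Eve a purifying register cannot decrease the distance in Definition \ref{def:security}, so assume that the state is a pure state $\ket\phi_{ABE}$. The three terms of \eqref{eq:security} come from three successive changes to the final state.

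First, replace step 5 by an ideal test, which accepts exactly when $a\in\Lambda(x,b)$ and then sets $\tilde a=a$. The real and ideal tests give the same result unless some $a'\in\Lambda(x,b)\setminus\{a\}$ has $H_1a'=H_1a$. The matrix $H_1$ is independent of $x,a,b$, and $|\Lambda(x,b)|\leq2^t|\N|$ by Lemma \ref{lem:agree}. So this event has probability at most $2^{t-k}|\N|$, and the final state moves by at most $2^{t-k+1}|\N|$ in trace norm.

Define subnormalized states of Eve by
\begin{equation}
\rho_{S,a}=\Tr_{AB}\big(A_{S,a}\proj\phi\big),\qquad
\tau_{x,a}=\sum_{b:\,a\in\Lambda(x,b)}\Tr_{AB}\big((A_{S_0,a}\otimes B_{S_t,b})\proj\phi\big).
\end{equation}
Then $0\leq\tau_{x,a}\leq\rho_{S_0,a}$, and $\sum_a\rho_{S,a}$ equals Eve's reduced state $\rho_E$ for every $S$. Let $H$ be the matrix obtained by stacking $H_1$ and $H_2$. With the ideal test, the accepting part of the final state is
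\begin{equation}\label{eq:accept}
\E_{x,H}\sum_a\proj{H_2a,H_2a}_{K_AK_B}\otimes\proj{x,H,H_1a,\mathrm{accept}}_C\otimes\tau_{x,a}.
\end{equation}

Second, for each $S$, apply Lemma \ref{lem:smoothing} to $(\rho_{S,a})_a$ with $c=2^{n-s}$. This gives filters $G_{S,a}$. The effects $E_{S,a}=(I-G_{S,a})^2$ satisfy \eqref{eq:list}, and
\begin{equation}\label{eq:minentropy}
\tau'_{x,a}:=G_{S_0,a}\tau_{x,a}G_{S_0,a}\leq2^{-(n-s+3)}\rho_E\quad\text{for all }x,a .
\end{equation}
For each $e\in\N$, apply Proposition \ref{prop:game} to the relabelled POVMs $\{B_{S,b+e_S}\}_b$. A union bound over $e$ gives
\begin{equation}
\E_x\sum_a\Tr(E_{S_0,a}\tau_{x,a})\leq|\N|\,p(n,t,s).
\end{equation}
For $\tau\geq0$ and $0\leq G\leq I$, the identity $\tau-G\tau G=(I-G)\tau+G\tau(I-G)$ and H\"older's inequality give
\begin{equation}
\|\tau-G\tau G\|_1\leq2\sqrt{\Tr\tau}\sqrt{\Tr((I-G)^2\tau)} .
\end{equation}
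Since $\sum_a\Tr\tau_{x,a}\leq1$, Cauchy--Schwarz gives $\E_x\sum_a\|\tau_{x,a}-\tau'_{x,a}\|_1\leq2\sqrt{|\N|\,p(n,t,s)}$. This bounds the change in trace norm when $\tau_{x,a}$ is replaced by $\tau'_{x,a}$ in \eqref{eq:accept}.

Third, replace $(H_1a,H_2a)$ in the accepting part by an independent uniform string of $k+\ell$ bits. By \eqref{eq:minentropy} and Lemma \ref{lem:lhl}, applied for each $x$, the change in trace norm is at most $2^{(k+\ell-n+s-3)/2}$.

Let $\xi$ be the resulting accepting part plus the aborting part of the protocol with the ideal test. Then $\mathcal R(\xi)=\xi$, and $\|\tilde\rho-\xi\|_1$ is at most \eqref{eq:security}. Lemma \ref{lem:ideal} finishes the proof.
\end{proof}

Now take the parameters of Theorem \ref{thm:main} and $s=3(q+\lambda+3)$. The hypothesis on $n$ says that $s\leq n/3$, and it also implies $4^q2^{t-n}\leq2^{-2\lambda-8}$. Therefore
\begin{equation}
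|\N|\,p(n,t,s)\leq2^{-2\lambda}\Big(\frac1{256}+\frac1{32}+\frac1{16}\Big)=\Big(\frac5{16}\,2^{-\lambda}\Big)^2 .
\end{equation}
Further, $t-k+1+2q=-\lambda-3$ and $k+\ell-n+s-3=-2\lambda-4$. So \eqref{eq:security} is at most $(\frac18+\frac58+\frac14)2^{-\lambda}=2^{-\lambda}$.

For robustness, suppose that $a\notin\Lambda(x,b)$. By part 3 of Lemma \ref{lem:agree}, the projection $P_{S_0,a}\otimes P_{S_t,b}^T$ annihilates every $\ket{\psi_e}$ with $e\in\N$, and hence their span. Thus honest devices always produce $a\in\Lambda(x,b)$, and Bob always finds a candidate. Theorem \ref{thm:main} is proved.

\subsection{Proof of Theorem \ref{thm:noise}}

The syndrome exchange ends before the walk is chosen. Include its transcript in $E$, and include everything that the devices remember in $A$ and $B$. Whatever the devices and Eve did during the exchange, the result is an attack on the second stage in the sense of Section \ref{sec:model}. Security follows from Theorem \ref{thm:main}, and the output size is $(n-2j)-8\lambda-19$, as claimed.

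Now suppose that the devices are honest. Their circuits map $\ket{\psi_{(\alpha,\beta)}}$ to $\ket{\psi_{(L\alpha,L^{-T}\beta)}}$ up to a phase. The strings $y_1,y_2$ record eigenvalues of the operators $Z\otimes Z$ and $X\otimes X$ on individual pairs, and these operators are diagonal in the Bell basis. Hence, for fixed $L$, the overlap of the corrected state with $n-2j$ EPR pairs is $\Tr(\Pi_L\rho_{AB})$, where $\Pi_L$ is a projection that is diagonal in the Bell basis. Its range contains every $\ket{\psi_{(\alpha,\beta)}}$ for which Bob finds $\tilde\alpha=\alpha$ and $\tilde\beta=\beta$.

Fix $\alpha,\beta$ of weight at most $r$. For $z\neq0$, each of $Lz$ and $L^{-T}z$ is uniform on the nonzero vectors, so any $j$ specified entries all vanish with probability at most $2^{-j}$. There are at most $2^{nh(r/n)}$ strings of weight at most $r$. By the union bound, each of Bob's two searches gives a wrong string with probability at most $2^{nh(r/n)-j}\leq2^{-\lambda-1}$. So $\E_L\Tr(\Pi_L\rho_{AB})\geq1-2^{-\lambda}$ for every state in the theorem.

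The second stage accepts $n-2j$ EPR pairs with certainty, so its acceptance operator dominates the projection on that state. This proves Theorem \ref{thm:noise}.

\subsection{Devices that can hear the public channel}\label{sec:seed}

Suppose that the laboratories block outgoing signals but not incoming ones. Then the walk cannot be announced, because devices that know $W$ can agree without any entanglement. A secret seed solves this problem, and its length can be recovered in the output, following an idea used in \cite{tan}.

Let $\mathcal X$ be the set of $t$-step walks, encoded as binary strings of a fixed length. Suppose that Alice and Bob share a uniform $x\in\mathcal X$, independent of Eve and the devices, and do not announce it. Let the two hash matrices act on the pair $(x,a)$ for Alice and on $(x,\tilde a)$ for Bob, and let $H_2$ have $\ell+\lfloor\log_2|\mathcal X|\rfloor$ rows.

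\begin{corollary}
With the parameters of Theorem \ref{thm:main}, this key expansion protocol is device-independently $2^{-\lambda}$ secure, even if the devices can receive messages from Eve and from the public channel. The other assumptions of Section \ref{sec:model} remain in force. When the protocol accepts, its output is longer than $\log_2|\mathcal X|$ by more than $\ell-1$ bits.
\end{corollary}

\begin{proof}
Nothing that depends on $x$ leaves the laboratories before both outputs are recorded. So Eve's messages up to that time can be included in the initial state, and later messages have no effect. The first two changes in the proof of Proposition \ref{prop:security} have the same bounds as before. For the third, apply Lemma \ref{lem:lhl} to the operators $\tau'_{x,a}/|\mathcal X|$, indexed by pairs $(x,a)$. The state $\rho_E$ in \eqref{eq:minentropy} does not depend on $x$, so one can take $\eta=n-s+3+\log_2|\mathcal X|$. This compensates for the additional rows.
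\end{proof}

\section{Comparison with previous work}\label{sec:comparison}

Subsection \ref{sec:rates} compares the key rates above with those of \cite{ostrev}. The other two subsections give elementary upper bounds on the output size, first for spot-checking and then for all protocols. Both bounds hold already for trusted devices, and hence also for device-independent security.

\subsection{Key rate of the hashing protocols}\label{sec:rates}

For error rate $\delta=r/n$ and security level $2^{-\lambda}$, the key rate $\ell/n$ in Theorem \ref{thm:noise} satisfies
\begin{equation}
1-2h(\delta)-\frac{10\lambda+23}n\leq\frac\ell n\leq1-2h(\delta)-\frac{10\lambda+21}n .
\end{equation}
The protocol of \cite{ostrev} outputs $n-2\lceil nh(\delta)\rceil-4\lambda-10$ bits. So, whenever Theorem \ref{thm:noise} applies, giving up trust in both devices costs $6\lambda+11$ bits, whatever the block size and error rate.

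If each device may be queried only once, let $\N$ be the product of two Hamming balls of radius $r$, and take $q=\lceil nh(\delta)\rceil$ in Theorem \ref{thm:main}. This gives
\begin{equation}
\frac\ell n\geq1-7h(\delta)-\frac{8\lambda+26}n .
\end{equation}
The hypothesis of the theorem holds for large $n$ when $h(\delta)<1/9$, and in particular when $\delta\leq1.4\%$. In contrast to \cite{jms,vidick,marwah}, the rate tends to one as the noise vanishes, and all inputs are public. On the other hand, honest devices in those protocols act on only one or two pairs at a time.

\subsection{Output size of spot-checking protocols}

By a spot-checking protocol with a fixed key basis, this paper means the following. A uniformly random set of $m$ of the $n$ pairs is announced and used for a test of any kind. Honest devices measure all other pairs in the computational basis. Alice's key is a function of her $n-m$ outcomes on these pairs and of the public transcript.

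\begin{theorem}\label{thm:spot}
Suppose that such a protocol accepts $n$ EPR pairs with probability at least $1/2$, outputs $\ell\geq1$ bits, and is $\epsilon$ secure with $\epsilon<1/4$. Then
\begin{equation}
n-\ell\geq2\sqrt{\ell\ln\frac1{4\epsilon}}-1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $j=\max(0,n-\ell-m+1)$. Eve prepares $n$ EPR pairs, measures a random set of $j$ of them in the computational basis, and keeps the set and the results. With probability $\binom{n-m}j/\binom nj$ her set misses the test set. In that case the data of Alice and Bob have the same distribution as without the attack, so they accept with probability at least $1/2$. Given Eve's information, the key then takes at most $2^{n-m-j}\leq2^{\ell-1}$ values. Hence
\begin{equation}
\epsilon\geq\frac14\prod_{i=0}^{j-1}\Big(1-\frac m{n-i}\Big).
\end{equation}
This excludes $j=0$, so $m+j=n-\ell+1$. By $1-y\geq e^{-y/(1-y)}$, each factor is at least $e^{-m/\ell}$. Therefore $\ell\ln\frac1{4\epsilon}\leq mj\leq(n-\ell+1)^2/4$.
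\end{proof}

\subsection{Output size of arbitrary protocols}

\begin{theorem}\label{thm:converse}
Consider any protocol that consists of local operations and public communication on two $n$-qubit registers, uses no shared secret, and announces whether it accepts. Suppose that it accepts $n$ EPR pairs with probability at least $1/2$, outputs $\ell\geq2$ bits, and is $\epsilon$ secure with $\epsilon<1/4$. Then $\ell\leq n-\log_2(1/\epsilon)+4$.
\end{theorem}

\begin{proof}
Let $D=\min(2^{\ell-2},d)$. For a set $T\subset\F_2^n$ of size $D$, put $\ket{\phi_T}=D^{-1/2}\sum_{z\in T}\ket{zz}$. The average of $\proj{\phi_T}$ over all such $T$ has $\ket\psi$ as an eigenvector with eigenvalue $D/d$, so it dominates $(D/d)\proj\psi$. Hence some $\ket{\phi_T}$ is accepted with probability at least $D/(2d)$. Let Eve send this state.

Fix an accepting transcript $c$, and let $p_c$ be its probability. The effect for obtaining transcript $c$ and keys $w,w'$ is a tensor product of an operator of Alice and an operator of Bob. So the probability of this event has the form $\Tr(F_wG_{w'})$ for positive semidefinite $D\times D$ matrices $F_w,G_{w'}$. Put $F=\sum_wF_w$, and replace $F_w,G_w$ by $F^{-1/2}F_wF^{-1/2}$ and $F^{1/2}G_wF^{1/2}$, with inverses taken on the support. The probabilities do not change, and now $\sum_w\Tr F_w\leq D$ and $\sum_w\Tr G_w=p_c$. The overlap with an ideal key is
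\begin{equation}
\sum_w\min\big(\Tr(F_wG_w),2^{-\ell}p_c\big)\leq\sqrt{2^{-\ell}p_c}\sum_w\sqrt{\Tr F_w\Tr G_w}\leq p_c\sqrt{2^{-\ell}D}\leq\frac{p_c}2 .
\end{equation}
So transcript $c$ contributes at least $p_c/2$ to the distance in Definition \ref{def:security}. Summing over $c$ gives $\epsilon\geq D/(4d)$. Since $\epsilon<1/4$, it follows that $D=2^{\ell-2}$, and the bound follows.
\end{proof}

\section{Conclusion and open problems}\label{sec:conclusion}

A single comparison of two-universal hashes can serve as the Bell test of a QKD protocol. For isolated devices and $n\geq9\lambda+27$, it certifies all but $8\lambda+19$ bits of the key contained in $n$ EPR pairs. The growing finite size loss of device-independent QKD is therefore not a necessary consequence of distrusting the devices.

Several questions remain. First, the best coefficient of $\lambda$ in the loss lies between $1$ and $8$. The bounds here do not decide whether it is the same for trusted and untrusted devices.

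Second, the rate $1-2h(\delta)$ was obtained with a preliminary exchange of syndromes. With one query per device, the proof gives only $1-7h(\delta)$ at low error rates, partly because of the union bound over tolerated errors. What is the best rate in that setting?

Third, the two inputs are long and strongly correlated, so the protocol needs either shielding from incoming signals or a seed of order $n^2$ bits. Is a constant loss possible with independent inputs, or with a seed of $O(\lambda+\log n)$ bits?

Finally, faults in the honest Clifford circuits cannot harm security, but they can cause an abort, and the circuits are large. It would be useful to know whether Lemma \ref{lem:fourth} has an analogue for measurements of small depth.

\end{document}
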